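# Discrete Denoising: What Redundancy Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the loss of an optimal denoiser can depend on the noise level, and how this dependence constrains the entropy rate of the source. Along a smooth, strictly degraded family of discrete memoryless channels, consider the law of the posterior distribution of a symbol given its noisy two-sided context. We show that, up to closure, the only constraint on these laws is monotonicity in the convex order, and that finite-order Markov sources suffice to approach every admissible family. For any one full-rank channel and any loss, we obtain the closure of the set of attainable entropy rates, information rates and losses.

For the binary symmetric channel with Hamming loss, the infimal redundancy permitting a given error rate is the Wyner–Ziv function. We also find the least limiting entropy compatible with an entire error curve. Redundancy above one half guarantees that a binary stationary source can be denoised at some noise level, and one half is sharp. For the binary erasure channel we remove the closure, and characterize exactly the error curves of stationary, not necessarily ergodic, sources. The characterizations carry over to individual sequences with convergent block frequencies.

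*Key words and phrases:* Area theorem, Compressibility, Convex order, Denoisability, Individual sequences, Superposition coding, Wyner–Ziv function.

> *"The redundancy of ordinary English, not considering statistical structure over greater distances than about eight letters, is roughly 50%."* Claude Shannon, 1948

## 1 Introduction

Suppose that a stationary finite-alphabet signal is sent uncoded through a discrete memoryless channel (DMC), and is then estimated from the whole output. Weissman, Ordentlich, Seroussi, Verdú and Weinberger [17] showed that, for a known full-rank channel, their Discrete Universal DEnoiser (DUDE) attains the least possible loss for every stationary ergodic source. They also defined the *denoisability* of an individual sequence, by analogy with its compressibility [19].

That work shows how to reach the optimum, but says little about its value. As its authors note, no general formula is known even for a binary Markov chain in symmetric noise. Their point of departure was Shannon's remark [13] that redundancy left in a source allows the context to repair errors. The relation between the amount of redundancy and the amount of repair was left undetermined.

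For prediction, the corresponding relation is known exactly [7]. For denoising, the loss of procedures built from lossy compressors has been characterized [14], but these procedures are generally suboptimal. The known links between entropy and optimal estimation are area identities, which express entropy or information as an integral over noise levels [1, 8, 10, 16]. They do not say which integrands can occur.

The closest earlier work concerns the Gaussian channel. The estimation curves of capacity-achieving codes and of Gaussian superposition codes were found in [12, 11]. Bustin and Shamai [3] proved that superposition codes maximize the rate under mean-square error constraints at lower signal-to-noise ratios. Their converse relies on an extremal property of Gaussian inputs under squared error.

Two questions thus remain for discrete denoising.

1. *One noise level.* Which pairs of entropy rate and optimal loss are possible?
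2. *All noise levels.* Which curves of loss against noise are possible, and what does a curve imply about the entropy rate?

We answer them through the *context law*, the law of the posterior of a clean symbol given all the other noisy symbols. This is the posterior that the DUDE estimates. Our results are as follows.

1. *General alphabets and losses.*

   (a) Along a smooth, strictly degraded family of channels, every family of laws that is monotone in the convex order is a limit of context laws of Markov sources (Theorem 1). Monotonicity is also necessary, and the area identity gives the entropy. Up to closure, every trade-off between entropy and losses along the family is therefore a single-letter problem.

   (b) For one full-rank channel, we find the closed region of entropy rate, information rate and loss (Theorem 3).

2. *Binary sources and Hamming loss.*

   (a) For the binary symmetric channel (BSC) with crossover probability $0<\delta<1/2$, the closed region of entropy rate $H$ and error rate $D$ is
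   $$\frac{D}{\delta}\,[h(2\delta(1-\delta))-h(\delta)]\le H\le 1-R_{\rm WZ}(D),\qquad 0\le D\le\delta. \tag{1}$$
   Here $h$ is the binary entropy and $R_{\rm WZ}$ is the Wyner–Ziv function [18] of a fair bit with BSC side information.

   (b) Every nondecreasing curve with $0\le D(\delta)\le\delta$ can be approached, and we compute the least entropy at which this is possible (Theorem 4). Every source satisfies $D(\delta)\le2H\delta$ at some $\delta$, and the constant 2 is sharp (Corollary 3).

   (c) For the erasure channel we characterize the curves of stationary sources with no closure (Theorem 5). A further constraint then appears: once the error per erased bit has begun to rise, it can never level off.

Section 2 fixes notation, and Section 3 introduces context laws. Section 4 proves the main theorem. Section 5 derives the trade-offs with entropy, and Section 6 treats the erasure channel. Section 7 passes to individual sequences, and Section 8 describes what remains open.

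## 2 Notation and Conventions

The clean alphabet $\mathcal A$ has $M\ge2$ letters, $\mathcal M$ is the simplex of distributions on it, and $\Lambda:\mathcal A^2\to[0,\infty)$ is the loss. Logarithms are binary, and $a*b=a(1-b)+b(1-a)$.

A *source* is a stationary process $(X_i)_{i\in\mathbb Z}$ over $\mathcal A$, not necessarily ergodic. We write $P$ for its law and $H(P)$ for its entropy rate. Its redundancy is $\log M-H(P)$. A *Markov source* is a finite-order Markov chain with positive transition probabilities, and so is ergodic.

A channel $\Pi$ is a DMC with a finite output alphabet. Its output is $Z$, and $Z_{\ne0}=(Z_i)_{i\ne0}$. Full rank means full row rank. We call $\Pi'$ a *degraded* version of $\Pi$ if $\Pi'=\Pi Q$ for a stochastic matrix $Q$. A channel with identical rows is *useless*.

The mutual information rate is $I(P,\Pi)$. The least expected loss in estimating $X_0$ from $Z$ is $D(P,\Pi)$. It equals the limit of the optimal block losses [17, Claim 2], whose proof uses only stationarity.

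For a single input with law $p\in\mathcal M$, let $\varphi_\Pi(p)$ be the mutual information across $\Pi$, and let
$$b_\Pi(p)=\sum_z\min_{\hat x}\sum_a p(a)\Pi(a,z)\Lambda(a,\hat x)$$
be the Bayes loss. Both are concave. Concave functions on $\mathcal M$ are always taken to be continuous.

For a probability measure $\nu$ on $\mathcal M$, write $\nu(f)=\int f\,d\nu$. Convergence of measures is weak convergence. The *convex order* is defined by
$$\nu\succeq\nu'\iff \nu(f)\le\nu'(f)\ \text{ for every concave } f.$$
Strassen's theorem [15] states that $\nu\succeq\nu'$ if and only if there are random vectors $\mu\sim\nu$ and $\mu'\sim\nu'$ with $E[\mu\mid\mu']=\mu'$. By Jensen's inequality,
$$\nu\succeq\nu'\ \text{ and }\ \nu(f)=\nu'(f)\text{ for one strictly concave }f\quad\Longrightarrow\quad\nu=\nu'. \tag{2}$$

A family $(\nu_t)_{0<t<1}$ is *monotone* if $\nu_s\succeq\nu_t$ whenever $s<t$. Countably many concave functions determine weak convergence. Hence a monotone family has at most countably many discontinuities. By Helly's theorem, every sequence of monotone families has a subsequence converging at every $t$.

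## 3 The Context Spectrum

### 3-A Definition and Basic Properties

The *context law* $\nu^P_\Pi$ is the law of the random vector $P(X_0\in\cdot\mid Z_{\ne0})$. Since the channel is memoryless,
$$D(P,\Pi)=\nu^P_\Pi(b_\Pi). \tag{3}$$

**Lemma 1**

*(a) For concave $f$,*
$$\nu^P_\Pi(f)=\inf_k E f\big(P(X_0\in\cdot\mid Z_{-k}^{-1},Z_1^k)\big).$$
*The $k$-th term is continuous in the $(2k+1)$-dimensional marginal of $P$.*

*(b) If $\Pi$ has full rank, the context law of a mixture of sources is the corresponding mixture of their context laws.*

*(c) Let $\Pi'$ be a degraded version of $\Pi$, with its output $Z'$ generated from $Z$. Then $g=\varphi_\Pi-\varphi_{\Pi'}$ is concave and nonnegative, $\nu^P_\Pi\succeq\nu^P_{\Pi'}$, and*
$$I(P,\Pi)-I(P,\Pi')=E\,g\big(P(X_0\in\cdot\mid Z_{<0},Z'_{\ne0})\big)\in\big[\nu^P_\Pi(g),\ \nu^P_{\Pi'}(g)\big]. \tag{4}$$

*Proof:* The formula in (a) follows from Jensen's inequality and martingale convergence. Each term is a finite sum $\sum_c\Pr(c)f(P(X_0\in\cdot\mid c))$, which is continuous in the joint law because $f$ is bounded and continuous.

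For (b), the block frequencies of $Z_{\ne0}$ reveal the output law of the ergodic component. By full rank, they reveal the component itself. So $\nu_\Pi^P$ is the average of the context laws of the ergodic components, and the ergodic decomposition respects mixtures.

For (c), $g(p)$ is the single-letter quantity $I(X;Z\mid Z')=H(Z\mid Z')-H(Z\mid Z',X)$, a concave function minus a linear one. The chain rule and memorylessness give
$$I(X_1^n;Z_1^n\mid {Z'}_1^n)=\sum_{i=1}^nE\,g\big(P(X_i\in\cdot\mid Z_1^{i-1},Z'_{[1,n]\setminus i})\big).$$
Dividing by $n$ and using martingale convergence gives the equality in (4). Each of $Z_{\ne0}$, $(Z_{<0},Z'_{\ne0})$, $Z'_{\ne0}$ is a randomized function of the one before. Jensen's inequality gives the remaining assertions. □

### 3-B The Area Formula

A *noise scale* is a continuous family of channels $(\Pi_t)_{0\le t\le1}$ with the following properties.

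- $\Pi_0$ is noiseless and $\Pi_1$ is useless.
- $\Pi_t$ is a degraded version of $\Pi_s$ for $s<t$.
- The function $\psi_t(p)=-\partial_t\varphi_{\Pi_t}(p)$ exists, is jointly continuous on $(0,1)\times\mathcal M$, and is strictly concave in $p$.

This is the meaning of "smooth and strictly degraded." For $t<1$, the function $\varphi_{\Pi_t}=\int_t^1\psi_s\,ds$ is strictly concave, so $\Pi_t$ has full rank.

The *spectrum* of $P$ is the monotone family $\nu^P_t=\nu^P_{\Pi_t}$. For any monotone family, put
$$\operatorname{Area}(\nu)=\int_0^1\nu_t(\psi_t)\,dt.$$
A nonnegative concave function on $\mathcal M$ is at most $M$ times its value at the uniform distribution. This bounds the integrand by a function with integral $M\log M$. Hence the area is continuous under convergence at every $t$.

The next lemma is the generalized area theorem of [10], in the form we need.

**Lemma 2** *For every source, $H(P)=\operatorname{Area}(\nu^P)$.*

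*Proof:* By (4), $t\mapsto I(P,\Pi_t)$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Also by (4), its derivative is $-\nu^P_t(\psi_t)$ at every continuity point of the spectrum. Its values at the endpoints are $H(P)$ and $0$. □

### 3-C Special Cases

Suppose that $\Pi_t$ replaces a symbol, with probability $t$, by a draw from a fixed distribution $\omega$. This covers the symmetric, erasure and Z channels. The second derivative of $-\varphi_{\Pi_t}$ in a direction $v$ is
$$\frac1{\ln2}\sum_{a:\,v_a\ne0}\frac{(1-t)^2v_a^2}{(1-t)p_a+t\omega_a}.$$
Each term has a negative derivative in $t$, so $\psi_t$ is strictly concave. These families are therefore noise scales.

For the BSC we use $\delta\in[0,1/2]$ as the parameter. Write $q=\min(p(0),p(1))$. Under Hamming loss,
$$b_\delta=\min(q,\delta),\qquad \varphi_\delta=h(q*\delta)-h(\delta),\qquad \psi_\delta=h'(\delta)-(1-2q)h'(q*\delta). \tag{5}$$
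As a function of $q$, $\psi_\delta$ vanishes at $0$ and has zero derivative at $1/2$. Computing its second derivative gives
$$\psi_\delta(q)=\int_0^{1/2}\min(s,q)\,\kappa(\delta,s)\,ds,\qquad \kappa(\delta,s)=\frac{1-2\delta}{\ln2\,[(s*\delta)(1-s*\delta)]^2}. \tag{6}$$

## 4 Attainable Spectra: The Stochastic Setting

### 4-A Statement of the Main Result

**Theorem 1** *Fix a noise scale, and let $(\nu_t)_{0<t<1}$ be probability measures on $\mathcal M$. The following are equivalent.*

*(a) The family is monotone.*

*(b) There are sources $P_n$ with $\nu_t^{P_n}\to\nu_t$ for every $t$.*

*(c) There are Markov sources with this property.*

*For every such sequence, $H(P_n)\to\operatorname{Area}(\nu)$, and $D(P_n,\Pi_t)\to\nu_t(b_{\Pi_t})$ for every $t$ and every loss.*

Theorem 1 rests on a statement about finitely many channels, which needs neither smoothness nor strict concavity.

**Theorem 2** *Let $\Pi_0,\dots,\Pi_{m+1}$ be channels, each a degraded version of the one before. Assume that $\Pi_0$ is noiseless, $\Pi_1,\dots,\Pi_m$ have full rank, and $\Pi_{m+1}$ is useless. Put $g_j=\varphi_{\Pi_{j-1}}-\varphi_{\Pi_j}$. Let $\nu_1\succeq\dots\succeq\nu_m$, and let $\nu_{m+1}$ be the point mass at their common mean.*

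*Then there are Markov sources $P_n$ such that, for $1\le j\le m+1$,*
$$I(P_n,\Pi_{j-1})-I(P_n,\Pi_j)\to\nu_j(g_j),$$
*and $\nu^{P_n}_{\Pi_j}$ converges to a law $\nu_j'\succeq\nu_j$ with $\nu_j'(g_j)=\nu_j(g_j)$.*

*Proof of Theorem 1:* Clearly (c) implies (b). Lemma 1(c) shows that (b) implies (a).

Assume (a), and let $T\subset(0,1)$ be a countable dense set containing the discontinuities of $\nu$. Apply Theorem 2 to any finite subset of $T$. Each $g_j$ is an integral of strictly concave functions, so $\nu_j'=\nu_j$ by (2). A diagonal argument gives Markov sources whose spectra converge to $\nu$ on $T$.

For $t\notin T$ and concave $f$, the value $\nu_t^{P_n}(f)$ lies between the values at points of $T$ on either side. Since $\nu$ is continuous at $t$, convergence holds there too.

The final assertions follow from Lemma 2, continuity of the area, and (3). □

### 4-B Idea behind the Proof of Theorem 2

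A chain in the convex order can be represented by successively finer descriptions of one symbol. We use these descriptions as the layers of a superposition code [4, 2], with layer $j$ barely decodable through $\Pi_j$. Independent codewords, concatenated, form a source whose context is at least as informative as $\nu_j$.

We must also show that the context is no more informative than intended. By (4), extra information would lower the entropy. But the code already has all the entropy that the target laws allow. This use of an area identity to determine the curve of a code appears, for Gaussian channels, in [12, 3].

### 4-C Proof of Theorem 2

**Lemma 3** *Under the assumptions of Theorem 2, there are Markov sources $P_n$ such that*
$$\limsup_n\nu^{P_n}_{\Pi_j}(f)\le\nu_j(f)\quad\text{for all concave }f\text{ and }1\le j\le m+1, \tag{7}$$
$$\liminf_nH(P_n)\ge\sum_{j=1}^{m+1}\nu_j(g_j). \tag{8}$$

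*Proof:* The case $j=m+1$ of (7) follows from the case $j=m$ applied to affine functions. By a diagonal argument, it suffices to obtain the other inequalities, with arbitrarily small error, for finitely many $f$.

*Step 1: Auxiliary variables.* Chaining Strassen couplings gives $\mu_j\sim\nu_j$ with $E[\mu_j\mid\mu_{j+1},\dots,\mu_m]=\mu_{j+1}$. Given all these vectors, draw $X$ from $\mu_1$. Then $P(X\in\cdot\mid\mu_j,\dots,\mu_m)=\mu_j$.

Partition $\mathcal M$ into finitely many cells of small diameter, and let $U_j$ list the cells containing $\mu_j,\dots,\mu_m$. The posterior of $X$ given $U_j$ is within one cell diameter of $\mu_j$. By uniform continuity, we may assume that $\nu_j$ is exactly the law of this posterior.

Set $U_0=(X,U_1)$, and let $U_{m+1}$ be constant. Each $U_{j+1}$ is a function of $U_j$. Let $Y_j$ be the output of $\Pi_j$ with input $X$, and put
$$R_j=I(U_j;Y_j\mid U_{j+1})=I(X;Y_j\mid U_{j+1})-I(X;Y_j\mid U_j),\qquad 0\le j\le m.$$
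Thus $R_0=\nu_1(\varphi_{\Pi_0})$, and $R_j=\nu_{j+1}(\varphi_{\Pi_j})-\nu_j(\varphi_{\Pi_j})$ for $j\ge1$. Regrouping gives
$$\sum_{j=0}^mR_j=\sum_{j=1}^{m+1}\nu_j(g_j). \tag{9}$$

*Step 2: A block code.* Fix $\varepsilon>0$. Build a random tree of words of length $N$, with the constant word at level $m+1$ as its root. Each word at level $j+1$ has $\lceil2^{N(R_j-\varepsilon)}\rceil$ children, drawn independently and letter by letter from the law of $U_j$ given $U_{j+1}$. Choose a leaf uniformly and transmit its $X$-component.

Receiver $j$ sees the output of $\Pi_j$ with one position $i$ deleted. It decodes levels $m,m-1,\dots,j$ in turn, by joint typicality. Degradation gives $I(U_l;Y_j\mid U_{l+1})\ge R_l$ for $l\ge j$. Given the correct parent word, the incorrect children are independent of the received word. The packing lemma [6, Chapter 3] therefore shows that the error probability, averaged over trees, tends to zero. This average is the same for every $i$.

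The empirical law of the chosen leaf also converges in probability to the law of $U_0$. We can thus fix trees for which, with $i$ uniform on $\{1,\dots,N\}$, every receiver's error probability tends to zero and the law of the $i$-th letter of the leaf tends to that of $U_0$.

Let $\hat U_j$ be the $i$-th letter of the level-$j$ word decoded by receiver $j$. The law of $(X_i,\hat U_j)$ tends to that of $(X,U_j)$. For concave $f$, Jensen's inequality gives
$$Ef\big(P(X_i\in\cdot\mid i,Z_{[1,N]\setminus i})\big)\le Ef\big(P(X_i\in\cdot\mid\hat U_j)\big)\longrightarrow\nu_j(f), \tag{10}$$
where $Z$ is the output of $\Pi_j$. Receiver $0$ decodes the whole path. By Fano's inequality,
$$H(X_1^N)/N\ge\sum_jR_j-(m+1)\varepsilon-o(1). \tag{11}$$

*Step 3: A stationary source.* Concatenate independent codewords, with an offset uniform modulo $N$. The resulting source $P$ has entropy rate $H(X_1^N)/N$.

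Given the offset, the process of consecutive $N$-blocks is stationary and ergodic. As in Lemma 1(b), its law can be recovered from $Z_{\ne0}$. Revealing the offset therefore does not change the posterior of $X_0$. Hence $\nu^P_{\Pi_j}(f)$ equals the left side of (10).

*Step 4: A Markov source.* Choose $k$ so that the infimum in Lemma 1(a) is nearly attained for the finitely many pairs $(j,f)$. Mix the $(2k+1)$-dimensional marginal of $P$ with the uniform distribution, giving the latter weight $\eta$. Let $P'$ be the Markov source of order $2k$ with this marginal.

By Lemma 1(a), $\nu^{P'}_{\Pi_j}(f)$ exceeds $\nu^P_{\Pi_j}(f)$ by an arbitrarily small amount at most, once $\eta$ is small. Concavity of conditional entropy gives $H(P')\ge(1-\eta)H(P)$. Together with (9)–(11), this proves the lemma. □

*Proof of Theorem 2:* Take the sources of Lemma 3, and pass to a subsequence along which each context law has a limit $\nu_j'$. By (7), $\nu_j'\succeq\nu_j$. By (4),
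$$\limsup_n\big[I(P_n,\Pi_{j-1})-I(P_n,\Pi_j)\big]\le\nu_j'(g_j)\le\nu_j(g_j).$$
The bracketed terms sum to $H(P_n)$. By (8), each must converge, and both inequalities must be equalities. □

### 4-D Lossless Recoding

The sources in Theorem 1 can be obtained by rearranging the redundancy of a given source. Two sources are *isomorphic* if an almost surely invertible, shift-commuting map carries one to the other.

We use the following form of Krieger's generator theorem [5, Chapter 28]. If an aperiodic ergodic source has smaller entropy rate than an ergodic source $P$ over $\mathcal A$, then it is isomorphic to sources over $\mathcal A$ in every weak neighborhood of $P$.

**Corollary 1** *Fix a noise scale. Let $Q$ be an aperiodic ergodic source with $H(Q)<\log M$, and let $\nu$ be monotone with area $H(Q)$. Then there are sources over $\mathcal A$, all isomorphic to $Q$, whose spectra converge to $\nu$ at its continuity points.*

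*Proof:* Mixing each $\nu_t$ with a small point mass at the uniform distribution increases the area. So Theorem 1 gives Markov sources $P_n$ with $H(P_n)>H(Q)$ whose spectra converge to $\nu$ on a countable dense set $T$.

By Krieger's theorem and Lemma 1(a), there are $Q_n$ isomorphic to $Q$ with $\limsup_n\nu_t^{Q_n}(f)\le\nu_t(f)$ for $t\in T$ and concave $f$. Any subsequential limit $\nu'$ of their spectra has area $H(Q)$. It satisfies $\nu_t'\succeq\nu_t$ on $T$, and hence almost everywhere. By (2), $\nu'=\nu$ almost everywhere. Monotonicity extends the equality to all continuity points of $\nu$. □

## 5 Redundancy and Denoising Loss

### 5-A One Channel

Fix a full-rank channel $\Pi$ and a loss. Write $\varphi=\varphi_\Pi$ and $b=b_\Pi$, and let $\chi(p)=H(X\mid Z)$ for a single input with law $p$.

**Theorem 3** *The closure of the set of triples $(H(P),I(P,\Pi),D(P,\Pi))$, taken over all sources or over Markov sources, is*
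$$\big\{\big(\alpha(\varphi)+\gamma(\chi),\ \alpha(\varphi),\ \beta(b)\big):\ \gamma\succeq\beta\succeq\alpha\big\}. \tag{12}$$

*Proof:* Given $P$, let $\alpha,\beta,\gamma$ be the laws of the posteriors of $X_0$ given $Z_{<0}$, $Z_{\ne0}$ and $(X_{<0},Z_{\ne0})$, respectively. They are ordered as required. Applying (4) to $\Pi$ and a useless channel gives $I(P,\Pi)=\alpha(\varphi)$. Applying it to the noiseless channel and $\Pi$ gives $H(P)-I(P,\Pi)=\gamma(\chi)$. With (3), the triple lies in the compact set (12).

Conversely, fix $0<\eta<1$. Let $\Pi_1$ reveal $X$ with probability $\eta$ and $Z$ otherwise, indicating which it reveals. Let $\Pi_2=\Pi$. Let $\Pi_3$ reveal $Z$ with probability $\eta$ and erase it otherwise. Then
$$g_1=(1-\eta)\chi,\qquad g_2=\eta\chi,\qquad g_3=(1-\eta)\varphi,\qquad g_4=\eta\varphi.$$
Apply Theorem 2 to $(\nu_1,\nu_2,\nu_3)=(\gamma,\beta,\alpha)$. The limiting entropy and information rates are within $2\eta\log M$ of their targets. The limiting loss is $\beta'(b)$, where $\beta'\succeq\beta$ and $\beta'(\chi)=\beta(\chi)$.

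Couple $\mu'\sim\beta'$ and $\mu\sim\beta$ with $E[\mu'\mid\mu]=\mu$. Draw $X$ from $\mu'$ and pass it through $\Pi$. The equality $\beta'(\chi)=\beta(\chi)$ reads $H(X\mid Z,\mu,\mu')=H(X\mid Z,\mu)$. The two posteriors therefore coincide, so $\beta'(b)=\beta(b)$. Now let $\eta\to0$. □

For the BSC, $R_{\rm WZ}$ is the lower convex envelope of the points $(q,\,h(q*\delta)-h(q))$, $0\le q\le\delta$, and the point $(\delta,0)$ [18].

**Corollary 2** *For the BSC with $0<\delta<1/2$ and Hamming loss, the closure of the set of pairs $(H(P),D(P,\Pi))$ is the region (1). Every interior point is attained by a source.*

*Proof:* Fix $\beta$ in (12), and let $q$ be as in (5), with $p\sim\beta$. Then $D=E\min(q,\delta)$.

The entropy is smallest when $\alpha=\beta$ and $\gamma$ is supported on the vertices of $\mathcal M$. It then equals $E\varphi_\delta(q)$. Since $\varphi_\delta$ is concave and increasing in $q$, and vanishes at $0$,
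$$\varphi_\delta(q)\ge\frac{\min(q,\delta)}{\delta}\,\varphi_\delta(\delta),$$
with equality for $q\in\{0,\delta\}$. This gives the lower boundary.

The entropy is largest when $\alpha$ is a point mass and $\gamma=\beta$. It is then at most
$$1-h(\delta)+\beta(\chi)=1-E[h(q*\delta)-h(q)],$$
with equality for symmetric $\beta$. Among values $q\ge\delta$, the best is $q=1/2$. Optimizing at fixed $D$ gives $1-R_{\rm WZ}(D)$.

The attained pairs form a convex set, by Lemma 1(b) and the affinity of the entropy rate. So the closure contains all points between the two boundaries, and its interior is attained. □

For example, take $\delta=0.1$. There are Markov sources with entropy near $0.53$ for which the DUDE corrects almost every error. There are others, with entropy near $0.22$, for which no denoiser appreciably lowers the error rate.

*Remark:* For several degraded channels, (4) and Lemma 3 show that the largest limiting entropy compatible with upper bounds on the losses is the supremum of (9) under those bounds. That sum equals
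$$H(X)-\sum_{j=1}^mI(X;U_j\mid Y_j,U_{j+1}).$$
The subtracted term is the rate expression of Heegard and Berger [9]. At its best, redundancy within the source is worth as much as a separate message designed to help the receivers.

### 5-B All Noise Levels of the BSC

Write $D_P(\delta)$ for the optimal bit error rate. Let $d$ be a nondecreasing function on $(0,1/2)$ with $0\le d(\delta)\le\delta$, and set $d(0)=0$. Let $d_\delta$ be the least concave majorant, on $[0,1/2]$, of $s\mapsto d(\min(s,\delta))$.

**Theorem 4** *A function $d$ on $(0,1/2)$ is a pointwise limit of curves $D_{P_n}$ if and only if it is nondecreasing and $0\le d(\delta)\le\delta$. The least possible limit of $H(P_n)$ along such a sequence is*
$$\int_0^{1/2}\!\!\int_0^{1/2}d_\delta(s)\,\kappa(\delta,s)\,ds\,d\delta, \tag{13}$$
*and it is reached with Markov sources.*

*Proof:* For a monotone family, define $f_\delta(s)=\nu_\delta(\min(s,q))$. This is concave and nondecreasing in $s$. It is also nondecreasing in $\delta$, because $\min(s,q)$ is concave in $p$. By (5) and (6),
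$$\nu_\delta(b_\delta)=f_\delta(\delta),\qquad \operatorname{Area}(\nu)=\iint f_\delta(s)\,\kappa(\delta,s)\,ds\,d\delta. \tag{14}$$

Suppose that $D_{P_n}\to d$, and pass to a subsequence whose spectra converge. The limit has $f_\delta(\delta)=d(\delta)$, so $d$ is nondecreasing and at most $\delta$. The two monotonicity properties give $f_\delta(s)\ge d(\min(s,\delta))$. By concavity $f_\delta\ge d_\delta$, so the limiting entropy is at least (13).

Conversely, each $d_\delta$ is concave and nondecreasing, with $0\le d_\delta(s)\le s$ and $d_\delta(\delta)=d(\delta)$. Its right derivative is the tail probability of a variable $q_\delta\in[0,1/2]$ satisfying $E\min(s,q_\delta)=d_\delta(s)$. Let $\nu_\delta$ be the law of $(q_\delta,1-q_\delta)$, with the coordinates interchanged with probability one half.

For symmetric laws, the convex order need only be tested on symmetric concave functions. Up to constants, these are uniform limits of positive combinations of the functions $\min(s,q)$. Since $d_\delta(s)$ is nondecreasing in $\delta$, the family is monotone. Theorem 1 and (14) complete the proof. □

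Let
$$w(\delta)=2\psi_\delta(\delta)=\frac{d}{d\delta}\big[2h(\delta)-h(\delta*\delta)\big].$$
This is a probability density on $(0,1/2)$.

**Corollary 3** *Every binary source satisfies*
$$\int_0^{1/2}\frac{D_P(\delta)}{\delta}\,w(\delta)\,d\delta\le2H(P). \tag{15}$$
*In particular, $D_P(\delta)\le2H(P)\delta$ for some $\delta\in(0,1/2)$. Equality in (15) is attained at every entropy rate in $[0,1/2]$. At every entropy rate in $[1/2,1]$, some ergodic source has $D_P(\delta)=\delta$ for all $\delta$.*

*Proof:* Concavity and monotonicity give $f_\delta(s)\ge(D_P(\delta)/\delta)\min(s,\delta)$. Substituting in (14), and using (6) and Lemma 2, gives (15).

Now concatenate independent pairs of fair bits, with a random offset, where the two bits of a pair differ with probability $a\le1/2$. The entropy rate is $(1+h(a))/2$. Even when the offset is known, the context gives $q=a*\delta\ge\delta$. Hence $D_P(\delta)=\delta$. Mixtures of the case $a=0$ with the all-zero source give equality in (15). □

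Thus, when redundancy is all that is known about a binary source, some denoising is guaranteed precisely when the redundancy exceeds one half.

## 6 Exact Curves: The Erasure Channel

The limits in Theorem 1 cannot always be attained. For binary erasures and Hamming loss, we can say exactly which error curves are.

Let $e_P(t)$ be the least error probability in guessing $X_0$ from the other bits, when each is erased with probability $t$. The denoising loss is $t\,e_P(t)$.

**Theorem 5** *A function $e:[0,1)\to[0,1/2]$ equals $e_P$ for some binary stationary source if and only if both of the following hold.*

*(a) It is nondecreasing and right-continuous.*

*(b) For every $\theta$ with $e(\theta)>e(0)$, there is an integer $K\ge0$ such that*
$$e(t')-e(t)\ge\int_t^{t'}(1-u)^K\,du\qquad\text{whenever }\theta\le t<t'<1.$$

Jumps and singular components are allowed, but a plateau can occur only at the start. The construction uses sources that jump at a prescribed point and change very little afterwards.

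**Lemma 4** *For $\theta\in(0,1)$ and an integer $K\ge0$, there is a binary source $P$, depending measurably on $\theta$, such that*
$$e_P(t)=0\quad(t<\theta),\qquad e_P(t)=\frac12\Big(1-\int_t^1r(u)\,du\Big)\quad(t\ge\theta),$$
*where $0\le r(u)\le(1-u)^K/3$.*

Lemma 4 is proved in the Appendix.

*Proof of Theorem 5. Necessity.* By Lemma 1, $e_P$ is nondecreasing and is an infimum of polynomials. It is therefore upper semicontinuous, and (a) follows.

For (b) we use a pivotal-site argument of Margulis–Russo type. Suppose that $e_P(\theta)>e_P(0)$. Choose $k$ and $\varepsilon>0$ such that the $2k$ nearest clean bits predict $X_0$ with error at most $e_P(\theta)-\varepsilon$.

Fix $t\ge\theta$. Let $G(u_1,\dots,u_{2k})$ be the optimal error when those bits are erased with probabilities $u_i$, and all other bits with probability $t$. This function is multilinear, and its partial derivatives are nonnegative on the unit cube. For $u\ge t$, telescoping gives
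$$\varepsilon\le G(u,\dots,u)-G(0,\dots,0)=u\sum_i\partial_iG(\underbrace{0,\dots,0}_{i-1},u,\dots,u).$$
Each $\partial_iG$ is multilinear and nonnegative. Its value at $(u,\dots,u)$ is therefore at least $(1-u)^{i-1}$ times the value displayed. Hence
$$\frac d{du}G(u,\dots,u)\ge\varepsilon(1-u)^{2k}.$$
Now $G(t,\dots,t)=e_P(t)$ and $G(t',\dots,t')\le e_P(t')$. Since $\theta>0$, we have $\varepsilon(1-u)^{2k}\ge(1-u)^K$ on $[\theta,1)$ for large $K$. Integrating proves (b).

*Sufficiency.* Define a measure $\sigma$ on $(0,1)$ by $\sigma((0,t])=2(e(t)-e(0))$. Its mass is at most $1-2e(0)$. For $\sigma$-almost every $\theta$ we have $e(\theta)>e(0)$. Let $K(\theta)$ be the least exponent allowed in (b). It is nonincreasing, hence measurable.

Let $P_\theta$ be the source of Lemma 4 with this exponent. Write $\tau_\theta$ for the measure with density $r$ on $(\theta,1)$, and $c_\theta\le1/3$ for its mass. The Stieltjes measure of $2e_{P_\theta}$ is the probability measure consisting of $\tau_\theta$ and an atom of mass $1-c_\theta$ at $\theta$.

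For measures $0\le\lambda\le\sigma$, set
$$\mathcal R\lambda=\int\frac{\tau_\theta}{1-c_\theta}\,\lambda(d\theta).$$
Each measure $\tau_\theta/(1-c_\theta)$ has mass at most $1/2$ and, by (b), is dominated by $\sigma$. Since $\lambda$ has mass at most $1$, the map $\lambda\mapsto\sigma-\mathcal R\lambda$ preserves the set $\{0\le\lambda\le\sigma\}$. It is a contraction in total variation. Its fixed point satisfies $\lambda+\mathcal R\lambda=\sigma$.

Give the sources $P_\theta$ the weights $\lambda(d\theta)/(1-c_\theta)$. The weighted integral of their Stieltjes measures is $\sigma$, so the total weight equals the mass of $\sigma$. Give weight $2e(0)$ to independent fair bits, and the remaining weight to the all-zero source. By Lemma 1(b), this mixture has curve $e$. □

## 7 The Semi-Stochastic Setting

For an individual sequence $\mathbf x$, let $\mathcal L(\mathbf x)$ be the compact set of sources that arise as subsequential limits of its block frequencies.

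The compressibility $\rho(\mathbf x)$, in bits per symbol, equals $\lim_k\limsup_n$ of the empirical $k$-block entropy divided by $k$ [19]. The denoisability $D(\mathbf x)$ is the almost sure value of $\lim_k\limsup_n$ of the loss of the best sliding-window rule of order $k$. For an invertible channel and suitably growing context length, the limiting loss of the DUDE is almost surely at most $D(\mathbf x)$ [17, Corollary 1].

**Claim 1** $\ \rho(\mathbf x)=\max_{P\in\mathcal L(\mathbf x)}H(P)\ $ *and* $\ D(\mathbf x)=\max_{P\in\mathcal L(\mathbf x)}D(P,\Pi)$.

*Proof:* There are finitely many rules of order $k$. For each, the empirical loss is an average of bounded, finitely dependent variables, so its difference from its mean vanishes almost surely. That mean is linear in the block frequencies of $\mathbf x$. The limit superior for order $k$ is thus $\max_{\mathcal L(\mathbf x)}D_k(P)$, where $D_k(P)$ is the best expected loss of such a rule.

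The functions $D_k$ are continuous and decrease to $D(\cdot,\Pi)$. On a compact set, such a limit commutes with the maximum. The same argument applies to the normalized block entropies. □

If the block frequencies converge, $\mathcal L(\mathbf x)$ consists of one source, and every source arises in this way [5, Chapter 21]. Theorems 3–5 and the inequality (15) therefore hold with such sequences in place of general sources.

The bounds (1) need no convergence, because both boundaries are nondecreasing in $D$. In particular, for every binary sequence the limiting error rate of the DUDE on the BSC is almost surely at most
$$\frac{\delta\,\rho(\mathbf x)}{h(\delta*\delta)-h(\delta)}.$$

## 8 Related Directions

The general characterization is up to closure. We removed the closure only for binary erasures, and there the sources constructed need not be ergodic. We do not know the exact list of curves for ergodic sources, or for the BSC.

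Degradation is essential to the argument. For incomparable channels the context laws need not be ordered. The remark in Section 5-A suggests that this case is related to the Heegard–Berger problem with arbitrary side information.

Finally, the results concern unlimited two-sided context. They do not describe the curves of causal denoisers. Nor do they settle the question, raised in [17, Section 6-B], of choosing a finite context length from the compressibility of the denoised output.

## Appendix: Proof of Lemma 4

For a binary linear code $C$, let $y_C(t)$ be the probability that a uniformly chosen coordinate is determined by the other coordinates that survive erasure at rate $t$. This is a nonincreasing polynomial.

Start with $C_0=\{0,1\}$, for which $y_{C_0}=0$. Put $\theta_j=(1-2^{-j})\theta$. We construct codes $C_j$ of lengths $n_j$, each a subcode of a Cartesian power of its predecessor. Writing $\Delta_j=y_{C_j}-y_{C_{j-1}}$, we require
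$$y_{C_j}(\theta_j)\ge1-2^{-j},\qquad \Delta_j(1)=0,\qquad |\Delta_j'(t)|\le\tfrac13\,2^{-j}(1-t)^K\ \text{ on }[\theta,1]. \tag{A.1}$$

*The inductive step.* Let $N$ be a large multiple of $n_{j-1}$, and call the length-$N$ power of $C_{j-1}$ the old code. For a set $F$ of coordinates, let $v(F)$ be the dimension of the space of old codewords supported on $F$.

If $F$ contains each coordinate independently with probability $t$, then $v(F)$ is a sum of bounded independent terms, with mean $N\ell(t)$. The polynomial $\ell$ is nondecreasing. It is nonconstant, because $y_{C_{j-1}}(1)=0$ implies that the code is nonzero. Hence $\ell$ is strictly increasing.

Choose $\theta_j<t_1<t_2<\theta$. Form the new code by adding $J=\lfloor N\ell(t_1)\rfloor$ independent uniform parity checks. For a fixed erased set $F$, union bounds give two estimates.

- Some nonzero codeword supported on $F$ survives with probability at most $2^{v(F)-J}$.
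- A given coordinate that was undetermined becomes determined with probability at most $2^{J-v(F)}$.

Erasing one more coordinate changes $v(F)$ by at most one. The first estimate and Hoeffding's inequality therefore show that the first requirement in (A.1) holds with probability tending to one.

Let $\pi_s$ be the fraction of pairs $(i,S)$, with $i\notin S$ and $|S|=s$, for which $S$ determines coordinate $i$ in the new code but not in the old. Suppose that $s\le(1-t_2)N$. The complement of $S$ is uniform among sets of its size, which is at least $t_2N$. It can be coupled to contain an independently sampled set of density $(t_1+t_2)/2$, except with exponentially small probability.

The second estimate and Hoeffding's inequality now give $E\pi_s\le e^{-2cN}$, for some $c>0$ and all large $N$. With probability tending to one, $\pi_s\le e^{-cN}$ for all these $s$. A nonzero $\pi_s$ is at least $N^{-s-1}$, so this forces $\pi_s=0$ for $s\le K$.

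Fix a code with these properties. If $B$ is binomial with parameters $N-1$ and $1-t$, then $\Delta_j(t)=E\pi_B$. Uniformly for $t\ge\theta$,
$$0\le\Delta_j(t)\le e^{-cN}\Pr(B>K)+\Pr\big(B>(1-t_2)N\big)\le N^{K+1}(1-t)^{K+1}e^{-c'N}$$
for some $c'>0$. For the last inequality, take a union bound over $K+1$ surviving coordinates in each term, and in the second term apply Hoeffding's inequality to the remaining coordinates.

Differentiating the binomial probabilities gives $|\Delta_j'(t)|\le N\Delta_j(t)/(t(1-t))$. Thus (A.1) holds for large $N$. At each stage take the first admissible code in a fixed enumeration. This makes the construction measurable in $\theta$.

*The limit.* The functions $y_{C_j}$ increase to a nonincreasing function $y$. By (A.1), $y=1$ on $[0,\theta)$. On $[\theta,1]$ we have $y(t)=\int_t^1r(u)\,du$, with $0\le r(u)\le(1-u)^K/3$.

Choose nested partitions of $\mathbb Z$ into intervals of lengths $n_j$, with uniform offsets. Given these partitions, let $X$ have the Haar distribution on the compact group of sequences whose level-$j$ blocks lie in $C_j$ for every $j$. This defines a stationary source $P$.

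The finite parity checks satisfied by this group are exactly those satisfied at some finite level. Given the partitions and the surviving bits, $X_0$ is therefore determined with probability $y(t)$, and is otherwise uniform. A denoiser that knows the partitions has optimal error $(1-y(t))/2$.

The partitions need not be known. Accept a finite parity check if, for some $j$, none of its translates by multiples of $n_j$ is observed to fail. Every check of the group is accepted. If a check fails on $X$, Poincaré recurrence shows that for each $j$ infinitely many of these translates fail. Since $t<1$, one of them is almost surely observed in full. There are countably many checks, so almost surely every accepted check is valid. Hence $e_P=(1-y)/2$. □
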